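\documentclass[9pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,array}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{notn}{Notation}
\newtheorem{rem}{Remark}
\newcommand{\Inv}{\mathsf{Inv}}
\newcommand{\Sum}{\mathsf{Sum}}
\newcommand{\Smash}{\mathsf{Smash}}
\newcommand{\U}{\mathcal{U}}
\title{Data Smashing: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When do two data streams come from the same hidden source? The information
annihilation principle of Chattopadhyay and Lipson answers: exactly when one
stream, summed with the anti-stream of the other, becomes flat white noise;
and both operations can be performed without knowing the sources. Here we give
a short, self-contained proof of this principle for all strongly connected
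probabilistic finite state automata with positive transition probabilities,
with no bound on the number of states. The stream operations have to be
changed. We show that the ones originally proposed fail on two-state Markov
chains, where equal sources need not annihilate and unequal sources can. The
repair keeps the original symbol-matching rules, but feeds them repeated draws
from a single context. The resulting annihilation test runs in linear time,
and needs neither synchronized nor independent inputs.
\end{abstract}

\section{Motivation \& Contribution}\label{sec-mot}
Data smashing~\cite{CL14} compares two symbol streams by letting one cancel the
statistical structure of the other. Its central claim, the information
annihilation principle~\cite[Sec.~IV]{CL14}, is that the hidden models form an
Abelian group whose zero is flat white noise (FWN), and that this group can be
used without ever seeing the models. A stream can be turned into a stream from
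the inverse model. Two streams can be collided so that FWN results precisely
when their models sum to zero. And the deviation of the result from FWN can be
estimated consistently.

We prove all of these assertions, for the same class of sources. One point must
be made at the outset. \emph{Read as a statement about the particular
procedures in Table~I of~\cite{CL14}, the principle is false}, so that reading
has no proof. What we establish is that procedures with the specified behavior
exist, and we give them explicitly.

The corrected procedures are also easier to analyze. The argument
in~\cite[Secs.~VII--IX]{CL14} passes through canonical representations,
$\epsilon$-synchronization, pseudo-copies and matrix perturbation bounds. None
of these is needed here. Annihilation follows from one counting lemma, and
exact inversion from waiting for a finite automaton to revisit a state.

Sections~\ref{sec-anti}--\ref{sec-key} present the idea, the procedures and the
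theorem. The proof occupies Sections~\ref{sec-alg} and~\ref{sec-ops}.
Section~\ref{sec-cex} contains the counterexamples to the original procedures,
and Section~\ref{sec-conc} concludes.

\section{Anti-streams}\label{sec-anti}
Memoryless sources are easy to add and invert. To add two of them, draw a
symbol from each, and keep it if the two agree. To invert one over $m$ symbols,
draw $m-1$ times, and if the draws are distinct, write the symbol that is
missing. With independent draws from distributions $u$ and $v$, a single trial
writes $\sigma$ with probability
\begin{equation}\label{eq-rules}
u_\sigma v_\sigma \ \ \text{(sum)},\qquad
(m-1)!\prod_{\tau\neq\sigma}v_\tau\ \propto\ \frac1{v_\sigma}
\ \ \text{(inverse)}.
\end{equation}
These are the rules used in~\cite{CL14}. For a source with memory, however, the
hidden state must stay fixed until a trial succeeds, and must then move
according to the symbol \emph{written}. An observed stream does neither.

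We supply the repeated draws in two ways. The first sorts the observed symbols
into urns according to the $k$ symbols that precede them, and draws from the
urn named by the last $k$ output symbols. This is fast, and suffices for
annihilation. The second waits until \emph{every} small automaton reading the
stream is back in the state it had earlier, and hence so is the hidden one.
This is slow, but yields an exact anti-stream.

\section{The Hidden Models}\label{sec-models}
\begin{notn}
The alphabet $\Sigma$ has $m\geq2$ symbols, $\Sigma^\star$ is the set of finite
words, and $\lambda$ is the empty word. $\Delta$ is the set of strictly
positive probability vectors on $\Sigma$, and $\U$ is the uniform one. For
$u,v\in\Delta$, the vectors $u\oplus v$ and $\ominus v$ in $\Delta$ have
entries proportional to $u_\sigma v_\sigma$ and $1/v_\sigma$, and
$u\ominus v=u\oplus(\ominus v)$. All norms are maximum norms.
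\end{notn}

\subsection{Sums \& Inverses of Models}
\begin{defn}[PFSA]
A probabilistic finite state automaton (PFSA) $G=(Q,\delta,\pi,q_0)$ has a
finite state set $Q$, an initial state $q_0$, and maps
$\delta:Q\times\Sigma\to Q$ and $\pi:Q\to\Delta$. In state $q$ it emits a
symbol $\sigma$ drawn from $\pi(q)$, and moves to $\delta(q,\sigma)$. This
defines a measure $\mu_G$ on infinite streams, and we write $G=H$ if
$\mu_G=\mu_H$. The same machine started at $q$ is $G_q$. A \emph{source} is a
PFSA with a strongly connected graph.
\end{defn}

Positivity of $\pi$ is also required in~\cite{CL14}, since inverses do not
exist without it. The inverse $-G$ is $G$ with $\pi$ replaced by $\ominus\pi$.
The sum $G+H$ runs both graphs on the same symbols, and in state $(q,q')$ emits
from $\pi_G(q)\oplus\pi_H(q')$. The zero model $W$ has one state, which emits
from $\U$.

\begin{defn}[Generated Stream]\label{def-gen}
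A random stream is \emph{generated by} a source $G$ if there are an integer
$d\geq0$ and a random state $q$ such that, given $q$ and the first $d$ symbols,
the rest of the stream has distribution $\mu_{G_q}$.
\end{defn}

Thus, as in~\cite{CL14}, the starting state and a finite prefix are immaterial.

\subsection{Laws \& Distances}
\begin{defn}[Law of a Stream]
A stream has \emph{law} $p$ if each word $x$ occurs in it with limiting
frequency $p(x)$. We identify $p$ with the stationary measure it defines. The
law is \emph{positive} if all $p(x)>0$. Its \emph{symbolic derivative}
$\phi^p(x)\in\Delta$ then has entries $p(x\sigma)/p(x)$.
\end{defn}

By the ergodic theorem for finite Markov chains, a stream generated by a source
$G$ almost surely (a.s.) has the positive law
\begin{equation}\label{eq-law}
p_G=\sum_{q\in Q}\wp(q)\,\mu_{G_q},
\end{equation}
where $\wp$ is the stationary distribution on the states. The metric
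of~\cite{CL14} is
\begin{equation}\label{eq-theta}
\Theta(p,p')=\frac{m-1}{m}\sum_{x\in\Sigma^\star}
\frac{\|\phi^{p}(x)-\phi^{p'}(x)\|}{m^{2|x|}},
\end{equation}
where a source stands for its law. Symbolic derivatives determine the law, so
$\Theta(G,H)=0$ means $p_G=p_H$. Following~\cite[Sec.~IX]{CL14}, a stream
\emph{is FWN} if its law is at distance zero from $W$, $i.e.$, equals $p_W$.
For a finite string $z$, the deviation from FWN is estimated by
\begin{equation}\label{eq-zeta}
\hat\zeta(z,\ell)=\frac{m-1}{m}\sum_{|x|\leq\ell}
\frac{\|\phi^{z}(x)-\U\|}{m^{2|x|}},
\end{equation}
where $\phi^z(x)$ is the empirical distribution of the symbols following $x$ in
$z$ (or $\U$, if there are none).

\begin{table*}[t]
\centering
\caption{Corrected Stream Operations}\label{tab-ops}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{p{1.45in}p{5.2in}}\hline
\textbf{Operation} & \textbf{Procedure}\\\hline
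Urns of depth $k\geq0$\newline (used in the next two rows) &
Each input has one urn for each $x\in\Sigma^k$, which initially holds one copy
of every symbol. A step begins by reading the next symbol of each input and
adding it to that input's urn for the $k$ preceding symbols (once there are $k$
of them). The \emph{context} is the last $k$ symbols written, padded at the
start by a fixed word. Draws are uniform, independent, and with replacement.
\\\hline
$\Inv_k(t)$ &
In each step, draw $m-1$ times from the urn of the context. If the draws are
distinct, write the missing symbol.\\\hline
$\Sum_k(s,t)$ &
In each step, draw once from each input's urn of the context. If the two draws
agree, write that symbol.\\\hline
$\Smash(s,t)$ &
\emph{Circuit} $k$ computes $\Sum_k(s,\Inv_k(t))$. One step of it is a step of
$\Inv_k$, followed by a step of $\Sum_k$ if $\Inv_k$ wrote a symbol. In round
$j=1,2,\dots$, advance circuit $k$ by $j$ steps, where $2^k$ is the largest
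power of $2$ dividing $j$. Each circuit keeps its own read positions, urns and
contexts. Append everything the circuits output to one common stream.\\\hline
$\Inv(t)$\newline (see Definition~\ref{def-equiv}) &
Set $y_1=\lambda$. For $k=1,2,\dots$:\newline
1. To \emph{draw}, read until the prefix read so far is $\equiv_k y_k$, and
take the next symbol.\newline
2. Make batches of $m-1$ draws until a batch has no repeated symbol. Write its
missing symbol $\sigma_k$.\newline
3. Read until the prefix is $(k+1)$-recurrent and $\equiv_k y_k\sigma_k$. Call
this prefix $y_{k+1}$.\\\hline
$\Sum(s,t)$ & Output $\Smash(s,\Inv(t))$.\\\hline
\end{tabular}
\end{table*}

\section{Key Result: The Information Annihilation Principle}\label{sec-key}
The procedures in Table~\ref{tab-ops} depend on nothing but the alphabet.

\begin{thm}[Information Annihilation]\label{thm-main}
The PFSAs over $\Sigma$ form an Abelian group with zero $W$. Moreover, let $s$
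and $t$ be generated, independently or not, by sources $G$ and $H$. Then:
\begin{enumerate}
\item \emph{Annihilation.} The stream $z=\Smash(s,t)$ a.s.\ has a positive law
$r$, and the following are equivalent:
\begin{enumerate}
\item $z$ is FWN;
\item $\Theta(G,H)=0$;
\item $G_q+(-H_{q'})=W$ for some states $q,q'$.
\end{enumerate}
The first $n$ steps take $O(mn)$ urn operations, and a.s.\ write
$(\beta+o(1))n$ symbols, for some $\beta>0$.
\item \emph{Inversion.} $\Inv(t)$ is generated by $-H$.
\item \emph{Summation.} Almost surely, $\Sum(s,t)$ is FWN if and only if
$G_q+H_{q'}=W$ for some $q,q'$; and $\Sum(s,\Inv(t))$ is FWN if and only if
$\Theta(G,H)=0$.
\item \emph{Causality.} Along the prefixes of $z$, the estimate
$\hat\zeta(\cdot,\ell)$ converges a.s.\ to within $m^{-\ell-1}$ of
$\Theta(r,W)$.
\end{enumerate}
\end{thm}

We may take $t=s$, so self-annihilation needs no stream copy operation.

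\subsection{Contrast with Earlier Work}
The group is due to Chattopadhyay, Wen and Ray~\cite{CWR10}. The operation
$\oplus$ is Aitchison's perturbation~\cite{Ait82}, and is also the starting
point of~\cite{C18}. The ``Plus-machine'' of~\cite{CWR10} adds two automata by
freezing them on a mismatch. Its authors note that a sensed process cannot be
frozen, and their annihilator uses a known model for one of the summands.
Removing that requirement was the aim of~\cite{CL14}, from which we take the
rules~\eqref{eq-rules}, the metric and the estimator. The sequel~\cite{HC19}
turns to likelihoods instead. We know of no other proof of the model-free
principle, nor of an earlier record of the counterexamples.

Our ingredients are classical. The rules~\eqref{eq-rules} descend from von
Neumann's unbiasing trick~\cite{vN51}. Drawing a successor of the current
context from a sample is how Shannon imitated English~\cite{Sh48}. Sorting the
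output of a Markov chain by state is standard in randomness
extraction~\cite{Sam68,El72,Bl86,SW14}. Weighting all word lengths at once is
the device behind the distributional distance, which can be estimated directly
from counts~\cite{RR08}; the issue here is the realization of the group
operations on streams. The relation $\equiv_k$ is the one that defines the
profinite metric on words~\cite{Pin09}. Lemma~\ref{lem-same} also follows from
the uniqueness of minimal unifilar generators~\cite{TC11}; we include a direct
proof.

\subsection{Limitations \& Assumptions}
Unlike the procedures of~\cite{CL14}, ours use memory. The exact inverter
$\Inv$, and with it $\Sum$, consumes impractically many symbols; the linear
time claim concerns $\Smash$, which calls neither. Our guarantees are
asymptotic. We do not claim the auxiliary statements that~\cite{CL14} makes
about its own procedures, such as convergence rates, the formula for $\beta$,
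or exactness of one-state sums other than $W$. Its two-sided distance bounds
are replaced by Corollary~\ref{cor-dist}. Its experiments are outside our
scope.

\section{Algebraic Structure of the Model Space}\label{sec-alg}
Apart from the ergodic theorem for finite irreducible chains, and the
uniqueness of their stationary distributions, the proof uses three textbook
facts:
\begin{itemize}
\item[F1.] A walk on a finite directed graph that takes each outgoing edge with
conditional probability at least $\eta>0$ a.s.\ enters a closed strongly
connected component, and crosses each edge of it infinitely often.
\item[F2.] A nonnegative martingale converges a.s.\ to a finite limit.
\item[F3.] A martingale with uniformly bounded increments is a.s.\ $o(n)$.
\end{itemize}

\begin{prop}[Abelian Group]\label{prop-group}
The PFSAs over $\Sigma$ form an Abelian group with zero $W$ and inverse $-G$.
\end{prop}
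\begin{IEEEproof}
$(\Delta,\oplus)$ is the multiplicative group $(0,\infty)^\Sigma$ modulo the
constant vectors. Hence the maps $\Sigma^\star\to\Delta$ form an Abelian group
under pointwise $\oplus$. Send $G$ to the map $x\mapsto\pi(\delta(q_0,x))$.
This map lists the conditional probabilities of $\mu_G$, so it determines and
is determined by $\mu_G$. By construction, $G+H$, $-G$ and $W$ are sent to the
pointwise sum, inverse and zero. So the PFSAs form a subgroup.
\end{IEEEproof}

Next we connect equality in the group with equality of laws.

\begin{lem}[Equal Sources]\label{lem-same}
Sources $G,H$ satisfy $p_G=p_H$ if and only if $G_q=H_{q'}$ for some states
$q,q'$.
\end{lem}
\begin{IEEEproof}
If $G_q=H_{q'}$, a stream drawn from this measure a.s.\ has both laws, so the
laws agree. Suppose instead that there is no such pair. Then each closed
component of the product graph has an edge to whose symbol the two machines
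give different probabilities.

Fix $q,q'$, and let $R_n$ be the probability of the first $n$ symbols under
$H_{q'}$, divided by their probability under $G_q$. Under $G_q$ this is a
nonnegative martingale, so it converges (F2). By F1 it is multiplied infinitely
often by one of finitely many numbers other than $1$, so its limit is $0$. By
symmetry, $R_n\to\infty$ under $H_{q'}$. Thus each $\mu_{G_q}$ is singular to
each $\mu_{H_{q'}}$, and $p_G\neq p_H$ by~\eqref{eq-law}.
\end{IEEEproof}

\section{Correctness of the Stream Operations}\label{sec-ops}
\subsection{Operations at a Fixed Depth}
A single lemma handles inversion, summation, and their efficiency.

\begin{lem}[Counting]\label{lem-count}
Suppose that a procedure writes at most one symbol per step, and that, given
the past, step $n$ writes $\sigma$ with probability $A_n(x,\sigma)$, where
$x\in\Sigma^k$ is the context. Suppose $A_n(x,\sigma)\to A(x,\sigma)>0$, and put
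\[
\alpha(x)=\sum_\sigma A(x,\sigma),\qquad K(x)=A(x,\cdot)/\alpha(x).
\]
Then the output a.s.\ has the law $r$ of the stationary order-$k$ Markov chain
with $\phi^r(x)=K(x)$ for $|x|=k$. Its length $L_n$ after $n$ steps a.s.\
satisfies
\begin{equation}\label{eq-rate}
\frac{n}{L_n}\to\sum_{|x|=k}\frac{r(x)}{\alpha(x)}.
\end{equation}
\end{lem}
\begin{IEEEproof}
Count the padding as output, which affects no limit. For $|w|\geq k$, evaluate
$A,\alpha,K$ on the last $k$ symbols of $w$. Let $C_n(w)$ count the occurrences
of $w$ in the output after $n$ steps, and let $T_n(w)$ count those of the $n$
steps that began with the output ending in $w$. By F3, a.s.,
\[
C_n(w\sigma)=T_n(w)A(w,\sigma)+o(n).
\]
Summing over $\sigma$ gives $C_n(w)=T_n(w)\alpha(w)+o(n)$. Therefore
\begin{gather}
C_n(w\sigma)=C_n(w)K(w)_\sigma+o(n),\label{eq-rec}\\
n=\sum_{|x|=k}T_n(x)=\sum_{|x|=k}\frac{C_n(x)}{\alpha(x)}+o(n).\label{eq-time}
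\end{gather}
By~\eqref{eq-time}, $n=O(L_n)$. Any subsequential limit $f$ of $C_n/L_n$ is a
stationary measure, and $f(w\sigma)=f(w)K(w)_\sigma$ by~\eqref{eq-rec}. So $f$
is a stationary Markov law with kernel $K$. Since $K$ is positive, the chain on
$\Sigma^k$ is irreducible, and $f=r$. Hence $C_n/L_n\to r$,
and~\eqref{eq-time} gives~\eqref{eq-rate}.
\end{IEEEproof}

\begin{prop}[Inversion \& Summation at Depth $k$]\label{prop-depth}
Let $s,t$ be any fixed streams with positive laws $p,p'$. Then $\Inv_k(t)$ and
$\Sum_k(s,t)$ a.s.\ write at a positive limiting rate. Their outputs have
positive order-$k$ Markov laws, whose derivatives at $x\in\Sigma^k$ are
\[
\ominus\phi^{p'}(x)\qquad\text{and}\qquad\phi^p(x)\oplus\phi^{p'}(x)
\]
respectively.
\end{prop}
\begin{IEEEproof}
The proportions in the urns for $x$ converge to $\phi^p(x)$ and
$\phi^{p'}(x)$. Apply Lemma~\ref{lem-count}, with $A$ given
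by~\eqref{eq-rules}.
\end{IEEEproof}

\subsection{Annihilation}
\begin{prop}[Annihilation]\label{prop-smash}
Let $s,t$ be any fixed streams with positive laws $p,p'$. Then $\Smash(s,t)$
a.s.\ writes at a positive limiting rate $\beta$ and has a positive law $r$.
Moreover, $r=p_W$ if and only if $p=p'$.
\end{prop}
\begin{IEEEproof}
Apply Proposition~\ref{prop-depth} to $\Inv_k$, and then, conditionally on its
output, to $\Sum_k$. Thus circuit $k$ writes at some rate $\beta_k\in(0,1]$,
and its output has the order-$k$ Markov law $r_k$ with
\begin{equation}\label{eq-rk}
\phi^{r_k}(x)=\phi^p(x)\ominus\phi^{p'}(x),\qquad |x|=k.
\end{equation}
In particular, $p=p'$ if and only if $r_k=p_W$ for all $k$.

Of the first $n$ steps, circuit $k$ receives $(2^{-k-1}+o(1))n$, and all the
deeper circuits together also receive $(2^{-k-1}+o(1))n$. There are
$O(\sqrt n)$ changes of round, and each alters the count of a word $w$ by
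$O(|w|)$. So the number of occurrences of $w$ in the common output, divided by
$n$, tends to $\sum_k2^{-k-1}\beta_kr_k(w)$. Consequently
\[
\beta=\sum_{k\geq0}2^{-k-1}\beta_k,\qquad r=\sum_{k\geq0}c_kr_k,
\]
where $c_k=2^{-k-1}\beta_k/\beta>0$.

If every $r_k$ equals $p_W$, so does $r$. Conversely, suppose $r=p_W$. Then
$r$-almost every stream has law $p_W$. Since $r_k\leq r/c_k$, the same is true
of $r_k$-almost every stream. But $r_k$-almost every stream has law $r_k$, by
the ergodic theorem. Hence $r_k=p_W$.
\end{IEEEproof}

\begin{rem}
No hidden states appear in this argument. Proposition~\ref{prop-smash} therefore
covers all stationary ergodic processes that give every word positive
probability.
\end{rem}

\subsection{Exact Stream Inversion}
It remains to produce a stream from $-H$ itself, even when $H$ has no finite
Markov order and cannot be synchronized.

\begin{defn}[Indistinguishable Words]\label{def-equiv}
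Write $x\equiv_k y$ if every deterministic automaton on $\Sigma$ with at most
$k$ states, from every starting state, reaches the same state on $x$ as on $y$.
Up to renaming there are finitely many such automata. So the classes, with
edges $[x]\to[x\sigma]$, form a finite computable graph $\Gamma_k$. A word is
\emph{$k$-recurrent} if its class lies in a closed strongly connected component
of $\Gamma_k$.
\end{defn}

\begin{prop}[Anti-stream]\label{prop-inv}
If $t$ is generated by a source $H=(Q,\delta,\pi,q_0)$, then $\Inv(t)$ is a.s.\
infinite, and is generated by $-H$.
\end{prop}
\begin{IEEEproof}
Condition on the first $d$ symbols and the state $q$ of
Definition~\ref{def-gen}. Each later symbol has conditional probability at
least some $\eta>0$, so F1 applies to the walk of the prefixes of $t$ on every
$\Gamma_k$.

Every stage ends. Indeed, $y_k$ is a $k$-recurrent prefix ($\Gamma_1$ has just
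one vertex), so the walk on $\Gamma_k$ visits $[y_k]$ and $[y_k\sigma_k]$
infinitely often. Each batch begun after time $d$ succeeds with conditional
probability at least $\eta^{m-1}$. And all sufficiently long prefixes are
$(k+1)$-recurrent.

The hidden state after a prefix of length at least $d$ is computed by an
automaton with $N=d+|Q|$ states, which skips $d$ symbols and then follows $H$
from $q$. Let $k\geq N$. Each stage reads a symbol, so $|y_k|\geq d$. Let $q_k$
be the hidden state after $y_k$. Every draw of stage $k$ is made at a stopping
time at which the prefix is $\equiv_k y_k$, so that the hidden state is $q_k$.
Given $y_k$, the draws are thus independent samples from $\pi(q_k)$, and
by~\eqref{eq-rules} the symbol $\sigma_k$ has distribution $\ominus\pi(q_k)$.
Finally, $y_{k+1}\equiv_k y_k\sigma_k$ gives $q_{k+1}=\delta(q_k,\sigma_k)$.
As $y_k$ determines all earlier output, $\sigma_N\sigma_{N+1}\cdots$ is, given
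$y_N$, a run of $-H$ from $q_N$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm-main}}
\begin{IEEEproof}
The group structure is Proposition~\ref{prop-group}.

(1) Condition on $s$ and $t$, which a.s.\ have the laws $p_G$ and $p_H$.
Proposition~\ref{prop-smash} gives $r$, $\beta$, and (a)$\Leftrightarrow$(b).
Lemma~\ref{lem-same} and the group law give (b)$\Leftrightarrow$(c). A step
makes at most three insertions and $m+1$ draws, and urns can be created when
first used.

(2) This is Proposition~\ref{prop-inv}.

(3) By (2), we may apply (1) to $s$ and $\Inv(t)$, with sources $G$ and $-H$.
This gives the first claim. The second follows by applying the first to $s$ and
$\Inv(t)$, and using (b)$\Leftrightarrow$(c).

(4) Since $r$ is positive, each term of~\eqref{eq-zeta} converges to the
matching term of $\Theta(r,W)$. The remaining terms total at most
$\frac{m-1}{m}\sum_{k>\ell}m^{k}m^{-2k}=m^{-\ell-1}$.
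\end{IEEEproof}

\subsection{Distance Between the Sources}
The circuits also measure how far the group difference of the two stationary
laws is from FWN, namely
\[
D(G,H)=\frac{m-1}{m}\sum_{x\in\Sigma^\star}
\frac{\|(\phi^{p_G}(x)\ominus\phi^{p_H}(x))-\U\|}{m^{2|x|}}.
\]

\begin{cor}[Distance Bounds]\label{cor-dist}
Evaluate the terms of~\eqref{eq-zeta} with $|x|=k$ on the output of circuit
$k$. The resulting estimate converges a.s.\ to within $m^{-\ell-1}$ of
$D(G,H)$. If $\eta$ is the least emission probability of $H$, then
\[
\frac{\eta}{2}\,\Theta(G,H)\leq D(G,H)\leq\frac{2}{\eta}\,\Theta(G,H).
\]
\end{cor}
\begin{IEEEproof}
Convergence follows from~\eqref{eq-rk} and the tail bound above. For the
inequalities we compare term by term. Let $u=\phi^{p_G}(x)$,
$v=\phi^{p_H}(x)$ and $e=u\ominus v$. As $v$ is an average of emission vectors,
its entries are at least $\eta$. The ratios $u_\sigma/v_\sigma$ lie within
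$\|u-v\|/\eta$ of $1$ and sum to at least $1$, so
$\|e-\U\|\leq2\|u-v\|/\eta$. In the other direction, $u=e\oplus v$ gives
\[
u_\sigma-v_\sigma=\frac{v_\sigma(e_\sigma-Z)}{Z},\qquad
Z=\sum_\tau e_\tau v_\tau .
\]
Here $Z$ is an average of the entries of $v$, and also of those of $e$. So
$Z\geq\eta$ and $|e_\sigma-Z|\leq2\|e-\U\|$, whence
$\|u-v\|\leq2\|e-\U\|/\eta$.
\end{IEEEproof}

\section{Comparison Against the Original Stream Operations}\label{sec-cex}
We now show why the procedures had to change. Take $\Sigma=\{+1,-1\}$. In
Table~I of~\cite{CL14}, \emph{copying} keeps each symbol independently with
probability $1/2$. \emph{Inversion} copies, and then exchanges the two symbols.
\emph{Summation} reads two streams in step, and keeps the symbols on which they
agree.

For $|a|<1$, let $M_a$ be the two-state source that repeats its previous symbol
with probability $(1+a)/2$. Then $M_0=W$ and $-M_a=M_{-a}$, and distinct values
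of $a$ give distinct laws.

\begin{prop}[Original Operations on Markov Chains]\label{prop-cex}
Copying and inversion both turn a stream from $M_a$ into a stream from
$M_{a/(2-a)}$. Summation turns independent streams from $M_a$ and $M_b$ into a
stream from $M_c$, where
\[
c=\frac{a+b-2ab}{2-a-b}.
\]
\end{prop}
\begin{IEEEproof}
A stream $s$ from $M_a$ is characterized by its increments $\xi_n=s_ns_{n+1}$
being independent signs of mean $a$, independent of $s_1$. An increment of the
copy is a product of $j\geq1$ fresh increments with probability $2^{-j}$. Its
mean is $\sum_{j\geq1}(a/2)^j=a/(2-a)$. Exchanging the symbols does not alter
increments.

For summation, let $\xi,\xi'$ be simultaneous increments of the inputs. The
streams switch between agreeing and disagreeing exactly when $\xi\neq\xi'$. So
the times of agreement are renewal times, and the output increments are
independent and identically distributed. Put
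\begin{align*}
g&=\mathbf{E}[\xi\mathbf{1}_{\xi=\xi'}]
  =\tfrac12\mathbf{E}[\xi+\xi']=\tfrac12(a+b),\\
h&=\mathbf{E}[\xi\mathbf{1}_{\xi\neq\xi'}]
  =\tfrac12\mathbf{E}[\xi-\xi']=\tfrac12(a-b).
\end{align*}
From one agreement to the next there is either a single step without a switch,
or two switches separated by $j\geq0$ steps without one. Hence
$c=g+h^2\sum_{j\geq0}g^j=(g-ab)/(1-g)$.
\end{IEEEproof}

Substituting values gives the following counterexamples to the Stream Inversion
and Stream Summation propositions of~\cite[Sec.~IX]{CL14}, and to both
directions of the annihilation test built from them.
\begin{itemize}
\item \emph{Inversion does not invert.} It sends $M_{1/2}$ to $M_{1/3}$,
whereas the inverse is $M_{-1/2}$.
\item \emph{A true anti-stream does not annihilate.} Summing streams from $M_a$
and $M_{-a}$ gives $M_{a^2}$.
\item \emph{Equal sources look different.} Summing a stream from $M_{1/2}$ with
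an independent inverted stream from $M_{1/2}$ gives $M_{3/7}$.
\item \emph{Different sources look equal.} Inversion sends $M_{2/7}$ to
$M_{1/6}$, and summing this with $M_{-1/4}$ gives exactly FWN.
\end{itemize}
Copying the first stream before summation does not help. The third example then
gives $M_{1/3}$, and the fourth persists with $M_{-2/3}$ in place of
$M_{-1/4}$.

\begin{rem}
The proofs in~\cite[Sec.~IX]{CL14} treat a failed trial as resetting the hidden
states to their stationary distribution. No such reset occurs. In the examples
above, the discarded symbols determine the hidden states completely.
\end{rem}

\section{Conclusion}\label{sec-conc}
The information annihilation principle holds for all positive, strongly
connected finite state sources, although the procedures first proposed for it
do not realize it. Once the symbol-matching rules are fed draws from a single
context, they perform the group operations context by context, and the proof
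reduces to elementary facts about finite Markov chains and martingales.

\end{document}
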